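# A short derivation of the optimal fair classifier with abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain can hand difficult cases to a human, but it should not create disparities between groups by doing so. Schreuder and Chzhen (2021) identified the most accurate such classifier under Demographic Parity and prescribed group-wise reject rates. We give a short and elementary proof of their theorem. After a change of variables, the Lagrange multipliers become two thresholds per group, tied by a single linear equation. We solve this equation using the connectedness of $[0,1]$, and one identity then shows that every dual minimizer yields the optimal classifier. The proof needs no differentiation, coercivity estimate or duality theorem. It also gives uniqueness and covers groups in which abstention is forbidden. The same two steps yield the finite sample guarantees of the associated post-processing algorithm.

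## 1 Introduction

The study of classification with a reject option goes back to Chow (1957, 1970), whose rule abstains when the regression function is close to $1/2$. Lei (2014) and Denis and Hebiri (2020) replaced the fixed price of rejection by explicit constraints. Schreuder and Chzhen (2021) prescribed a reject rate for each sensitive group and required Demographic Parity among the issued predictions. Their main theorem expresses the optimal classifier through a minimizer of a dual function of $2K$ variables, where $K$ is the number of groups.

Weak duality is the easy part of that result. The work lies in showing that the dual minimum is attained and that the resulting rule satisfies the constraints. For attainment, the original proof removes a direction along which the dual function is constant, establishes two coercivity bounds and extracts a convergent subsequence. For feasibility, it differentiates the expectation of a non-smooth function and rewrites the $2K$ first-order conditions as the constraints.

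Later work on constrained classification largely keeps the dual route; see Denis et al. (2024) and Cohen et al. (2025). General Neyman–Pearson lemmas that accommodate both abstention and fairness are given by Charusaie and Samadi (2024) and Chzhen et al. (2025). The latter rests on weak-\* compactness and on Lagrange duality under Slater's condition, which excludes the exact constraints considered here.

The arguments closest to ours concern fair classification *without* abstention. Zeng et al. (2022, 2024) construct group-wise thresholds directly, including for several groups, and certify them by a Neyman–Pearson argument. Gaucher et al. (2023) show that all groups are cut at a common rank, at which the averaged quantile function equals $1/2$. They start from a duality theorem and assume that the scores are supported on intervals. We borrow the idea of a common rank from these works, and our balance equation extends the equation of Gaucher et al. to two thresholds per group. Our identity is the classical sufficiency argument of Neyman and Pearson (1933) and Everett (1963), written with its remainder. It corresponds to the weak duality step of the original proof.

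**Contributions.** We prove the theorem of Schreuder and Chzhen in full: the dual minimum is attained, and every minimizer gives an optimal classifier. The key observation is that, in suitable coordinates, the multipliers sweep out exactly one hyperplane of thresholds. Both difficult steps above are then replaced by a single intermediate value argument in the common rate of positive predictions. As a by-product, we obtain the finite sample guarantees of the same paper without subgradients or bounds on the empirical multipliers.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $(x)_+=\max(x,0)$. In $\mathbb R^K$, the inner product is $\langle\cdot,\cdot\rangle$ and $\mathbf 1=(1,\dots,1)$. The indicator of an event $A$ is $\mathbb I(A)$. Inside probabilities and expectations we omit the argument $(X,S)$.

## 2 Problem presentation

Let $(X,S,Y)\in\mathbb R^d\times[K]\times\{0,1\}$ consist of features, a sensitive attribute and a label. Put $p_s=\mathbb P(S=s)>0$, and let $\mathbb P_s$ and $\mathbb E_s$ denote conditioning on $S=s$. A classifier is a measurable map $g:\mathbb R^d\times[K]\to\{0,1,r\}$, where $r$ stands for abstention. Its risk, prediction rates and positive rates are
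$$
\begin{aligned}
\mathcal R(g)&=\mathbb P(Y\ne g\mid g\ne r), & \mathrm{NAb}_s(g)&=\mathbb P_s(g\ne r),\\
\mathrm{PT}(g)&=\mathbb P(g=1\mid g\ne r), & \mathrm{PT}_s(g)&=\mathbb P_s(g=1\mid g\ne r).
\end{aligned}
$$
Fix $\alpha\in(0,1]^K$; positivity is needed for $\mathrm{PT}_s$ to be defined. The problem is
$$
\min_g\ \mathcal R(g)\quad\text{s.t.}\quad \mathrm{NAb}_s(g)=\alpha_s,\quad \mathrm{PT}_s(g)=\mathrm{PT}(g)\quad\text{for all }s\in[K].\tag{DPWA}
$$

**Feasible classifiers.** A classifier $g$ satisfies the constraints if and only if, for some $t\in[0,1]$,
$$
\mathbb P_s(g=0)=\alpha_s(1-t),\qquad \mathbb P_s(g=1)=\alpha_s t\qquad\text{for all }s\in[K].\tag{1}
$$
Indeed, the constraints give (1) with $t=\mathrm{PT}(g)$. Conversely, (1) gives $\mathrm{NAb}_s(g)=\alpha_s$ and $\mathrm{PT}_s(g)=\mathrm{PT}(g)=t$.

## 3 Optimal classifier

Let $\eta(x,s)=\mathbb E[Y\mid X=x,S=s]\in[0,1]$ and $F_s(z)=\mathbb P_s(\eta\le z)$. We work under the original assumption, which allows gaps in the support of $\eta$ and does not require a density.

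**Assumption 3.1.** For each $s\in[K]$, the law of $\eta$ under $\mathbb P_s$ has no atom.

Set $\bar\alpha=\sum_sp_s\alpha_s$ and $w_s=p_s\alpha_s/\bar\alpha$, so that $\sum_sw_s=1$. For $\lambda,\gamma\in\mathbb R^K$ define
$$
\begin{aligned}
G(x,s,\lambda,\gamma)&=\Big|\frac{p_s}{2\bar\alpha}\big(1-2\eta(x,s)-\langle\gamma,\mathbf 1\rangle\big)+\frac{\gamma_s}{2\alpha_s}\Big|-\frac{p_s}{2\bar\alpha}\big(1-\langle\gamma,\mathbf 1\rangle\big)-\lambda_s-\frac{\gamma_s}{2\alpha_s},\\
H(\lambda,\gamma)&=\langle\lambda,\alpha\rangle+\sum_{s=1}^K\mathbb E_s\big[(G(X,s,\lambda,\gamma))_+\big],\\
c_{\gamma,s}&=\frac12\Big(\frac{\gamma_s}{w_s}-\langle\gamma,\mathbf 1\rangle\Big),
\end{aligned}
$$
and consider the classifier
$$
g_{\lambda,\gamma}(x,s)=\begin{cases}r&\text{if }G(x,s,\lambda,\gamma)\le0,\\ \mathbb I\big(\eta(x,s)\ge\frac12+c_{\gamma,s}\big)&\text{otherwise.}\end{cases}
$$
The next statement is Theorem 3.2 of Schreuder and Chzhen (2021, arXiv numbering), with attainment made explicit and uniqueness added.

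**Theorem 3.2.** *Under Assumption 3.1, the function $H$ attains its minimum on $\mathbb R^K\times\mathbb R^K$. For every minimizer $(\lambda^*,\gamma^*)$, the classifier $g^*=g_{\lambda^*,\gamma^*}$ solves (DPWA). Any other solution equals $g^*$ almost surely.*

The proof, given in Appendix A, also describes $g^*$ without multipliers. Almost surely, in group $s$ it predicts $0$ when $\eta<a_s$, predicts $1$ when $\eta>b_s$, and abstains in between. Here $a_s$ and $b_s$ are quantiles of $F_s$ of levels $\alpha_s(1-t)$ and $1-\alpha_st$, and they satisfy the *balance equation*
$$
\langle w,a\rangle=1-\langle w,b\rangle.\tag{2}
$$
The left side is the average error probability of a borderline negative prediction, and the right side is that of a borderline positive one. When they agree, nothing is gained by changing $t$. If every $F_s$ is strictly increasing on $[0,1]$, then (2) is a monotone equation in the single unknown $t$, whatever the number of groups.

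## 4 Finite sample guarantees

This section is not needed for Theorem 3.2. It shows that the simplification carries over to the post-processing algorithm of Schreuder and Chzhen.

As in their analysis, the $p_s$ are known, and $\hat\eta$ is a fixed $[0,1]$-valued estimator of $\eta$ whose law under each $\mathbb P_s$ has no atom. For each $s$ we observe $n_s$ independent unlabeled points from $\mathbb P_s$. Define $\hat H$ like $H$, with $\hat\eta$ in place of $\eta$ and sample averages in place of $\mathbb E_s$. The algorithm returns the rule $\hat g$ obtained by plugging $\hat\eta$ and a minimizer of $\hat H$ into $g_{\lambda,\gamma}$. Ties have probability zero and may be broken arbitrarily.

For $\delta\in(0,1)$, put
$$
\varepsilon_s=\sqrt{\frac{\log(2K/\delta)}{2n_s}},\qquad\bar\varepsilon=\sum_sp_s\varepsilon_s,\qquad\|\eta-\hat\eta\|_1=\mathbb E|\eta-\hat\eta|.
$$
A probability conditioned on a null event may be given any value in $[0,1]$.

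**Proposition 4.1.** *The function $\hat H$ attains its minimum. With probability at least $1-\delta$, for every minimizer and every $s\in[K]$,*
$$
|\mathrm{NAb}_s(\hat g)-\alpha_s|\le2\varepsilon_s,\qquad|\mathrm{PT}_s(\hat g)-\mathrm{PT}(\hat g)|\le\frac{\varepsilon_s}{\alpha_s}+\frac{\bar\varepsilon}{\bar\alpha}.
$$
*On the same event, under Assumption 3.1,*
$$
\mathcal R(\hat g)-\mathcal R(g^*)\le\frac{2\|\eta-\hat\eta\|_1+7\bar\varepsilon}{\bar\alpha}.
$$

This implies Propositions 5.1 and 5.2 of Schreuder and Chzhen (2021), since their rate $u_n^{\delta,K}=\sqrt{2\log(4K/\delta)/n}+2/n$ satisfies $u_{n_s}^{\delta,K}\ge2\varepsilon_s$. We take this definition from their proofs; their main text prints $2n$ in place of $n$ under the root. No condition linking $\alpha_s$ and $n_s$ is required here.

## 5 Conclusion

The form of the optimal fair classifier with abstention follows from two facts. First, balanced thresholds turn the duality gap into the mean of a non-negative function. Second, some balanced thresholds are feasible. The second fact is one-dimensional, because Demographic Parity and the reject constraints leave only one rate free. Both facts survive in the presence of atoms, which is why they also control the empirical method.

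## Structure of Appendix

Appendix A is the entire proof of Theorem 3.2 and uses none of the cited results. Appendix B proves Proposition 4.1.

## A Derivation of the optimal classifier

### A.1 Simplifications

To each $(\lambda,\gamma)$ attach the thresholds
$$
a_s=-\frac{\bar\alpha\lambda_s}{p_s},\qquad b_s=1+2c_{\gamma,s}-a_s.
$$
Since $\sum_sw_sc_{\gamma,s}=0$, the pair $(a,b)$ satisfies (2). We call such a pair *balanced*. Conversely, every balanced pair arises in this way. Take $\lambda_s=-p_sa_s/\bar\alpha$ and $\gamma_s=w_s(a_s+b_s)$; then $\langle\gamma,\mathbf 1\rangle=1$ and $2c_{\gamma,s}=a_s+b_s-1$.

Define the *gains* of the three decisions at $(x,s)$ by
$$
h_0=a_s-\eta,\qquad h_1=\eta-b_s,\qquad h_r=0.
$$
In these terms,
$$
\frac{\bar\alpha}{p_s}\,G=\Big|\eta-\frac{a_s+b_s}2\Big|+\frac{a_s-b_s}2=\max(h_0,h_1),
$$
and the inequality $\eta\ge\frac12+c_{\gamma,s}$ means $h_1\ge h_0$. Hence $g_{\lambda,\gamma}$ *always takes a decision of largest gain*. Moreover, since $\lambda_s\alpha_s=-w_sa_s$,
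$$
H(\lambda,\gamma)=\frac1{\bar\alpha}\,\mathbb E\big[\max_zh_z\big]-\langle w,a\rangle,\tag{3}
$$
where $z$ ranges over $\{0,1,r\}$.

### A.2 An identity

**Lemma A.1.** *For every feasible $g$ and every $(\lambda,\gamma)$,*
$$
\mathcal R(g)+H(\lambda,\gamma)=\frac1{\bar\alpha}\,\mathbb E\big[\max_zh_z-h_g\big]\ \ge\ 0.
$$

*Proof.* Let $L(g)=\mathbb E[\eta\,\mathbb I(g=0)+(1-\eta)\,\mathbb I(g=1)]=\mathbb P(g\ne r)\,\mathcal R(g)$. Adding the gain cancels $\eta$, so for any classifier
$$
L(g)+\mathbb E[h_g]=\sum_sp_s\big\{a_s\,\mathbb P_s(g=0)+(1-b_s)\,\mathbb P_s(g=1)\big\}.\tag{4}
$$
If $g$ is feasible, then $L(g)=\bar\alpha\mathcal R(g)$. By (1) and (2), the right side of (4) is then
$$
\bar\alpha\big\{(1-t)\langle w,a\rangle+t(1-\langle w,b\rangle)\big\}=\bar\alpha\langle w,a\rangle.
$$
Combining this with (3) gives the claim. ∎

### A.3 Balanced quantiles

**Lemma A.2.** *There exist $t\in[0,1]$ and a balanced pair $(a,b)$ such that, for all $s\in[K]$,*
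$$
0\le a_s\le b_s\le1,\qquad F_s(a_s)=\alpha_s(1-t),\qquad F_s(b_s)=1-\alpha_st.\tag{5}
$$

*Proof.* Let $C_t$ be the set of pairs $(a,b)$ satisfying (5). Each $F_s$ is continuous and non-decreasing, with $F_s(0)=0$ and $F_s(1)=1$. Also $\alpha_s(1-t)\le1-\alpha_st$. Hence every $C_t$ is non-empty and convex, and the set $\{(t,a,b):t\in[0,1],\ (a,b)\in C_t\}$ is compact. The sets
$$
\begin{aligned}
T_-&=\{t:\ \langle w,a+b\rangle\le1\text{ for some }(a,b)\in C_t\},\\
T_+&=\{t:\ \langle w,a+b\rangle\ge1\text{ for some }(a,b)\in C_t\}
\end{aligned}
$$
therefore cover $[0,1]$, and they are closed as projections of compact sets. Taking $a=0$ shows that $1\in T_-$, and taking $b=\mathbf 1$ shows that $0\in T_+$. Since $[0,1]$ is connected, some $t$ lies in both sets. The convex set $C_t$ then contains a pair with $\langle w,a+b\rangle=1$. ∎

### A.4 Putting together

*Proof of Theorem 3.2.* Let $(\lambda^\circ,\gamma^\circ)$ correspond to the pair given by Lemma A.2. The rule $g^\circ=g_{\lambda^\circ,\gamma^\circ}$ predicts $0$ exactly when $\eta<a_s$ and $1$ exactly when $\eta>b_s$. It is feasible by (5) and (1). Since it maximizes the gain, Lemma A.1 gives
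$$
\mathcal R(g^\circ)+H(\lambda^\circ,\gamma^\circ)=0.
$$
By the same lemma, $\mathcal R(g)+H(\lambda,\gamma)\ge0$ for all feasible $g$ and all $(\lambda,\gamma)$. Thus $g^\circ$ solves (DPWA) and $(\lambda^\circ,\gamma^\circ)$ minimizes $H$.

Now let $g$ be any solution of (DPWA), and let $(\lambda^*,\gamma^*)$ be any minimizer of $H$, with thresholds $(a^*,b^*)$. Then $\mathcal R(g)+H(\lambda^*,\gamma^*)=0$. By Lemma A.1, $g$ almost surely maximizes the gains attached to $(a^*,b^*)$. Two of these gains coincide only when $\eta\in\{a_s^*,\,b_s^*,\,(a_s^*+b_s^*)/2\}$, which is a null event by Assumption 3.1. Hence $g=g_{\lambda^*,\gamma^*}$ almost surely. In particular, $g_{\lambda^*,\gamma^*}$ is feasible and optimal. ∎

## B Control of the constraints and of the excess risk

We prove Proposition 4.1. Throughout, gains are computed with $\hat\eta$. Let $\Phi_s$ and $\hat\Phi_s$ be the true and empirical distribution functions of $\hat\eta$ in group $s$. Call $z$ a *$q$-quantile* of a distribution function $F$ if $F(z-)\le q\le F(z)$.

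**Lemma A.2 with atoms.** The lemma holds for arbitrary laws on $[0,1]$ if each equation $F_s(z)=q$ in (5) is read as "$z$ is a $q$-quantile of $F_s$". Indeed, this condition is closed in $(z,q)$. The $q$-quantiles in $[0,1]$ form a non-empty interval whose left end is non-decreasing in $q$. Finally, $0$ is a $0$-quantile and $1$ is a $1$-quantile. The proof used nothing else. Apply this version to the $\hat\Phi_s$, and call the result $(t,a^\circ,b^\circ)$.

**Empirical minimizers.** Condition on the sample. Draw $S$ with probabilities $(p_s)$, and draw $U$ independently and uniformly on $(0,1)$. Given $S=s$, let $X$ be the sample point of group $s$ with the $\lceil n_sU\rceil$-th smallest score, so that $X$ follows the empirical law of that group. Define the randomized decision
$$
Z=\begin{cases}0&\text{if }U<\alpha_s(1-t),\\ 1&\text{if }U>1-\alpha_st,\\ r&\text{otherwise.}\end{cases}
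$$
It has the rates (1). In the three cases we almost surely have $\hat\eta\le a_s^\circ$, $\hat\eta\ge b_s^\circ$ and $a_s^\circ\le\hat\eta\le b_s^\circ$, respectively. Thus $Z$ maximizes the gains of $(a^\circ,b^\circ)$.

The proof of Lemma A.1 uses only the rates of the decision. It therefore applies to $Z$ and $\hat H$, with the risk read as the empirical plug-in version of $L/\bar\alpha$. Exactly as in Section A.4, it follows that $\hat H$ attains its minimum at the multipliers of $(a^\circ,b^\circ)$, and that $Z$ almost surely maximizes the gains of every minimizer.

Fix a minimizer, with thresholds $(\hat a,\hat b)$, and set
$$
\ell_s=\min\Big(\hat a_s,\frac{\hat a_s+\hat b_s}2\Big),\qquad v_s=\max\Big(\hat b_s,\frac{\hat a_s+\hat b_s}2\Big).
$$
Decision $0$ is the only maximizer of the gain when $\hat\eta<\ell_s$, and it is not a maximizer when $\hat\eta>\ell_s$. Since $Z=0$ with probability $\alpha_s(1-t)$ in group $s$, the point $\ell_s$ is an $\alpha_s(1-t)$-quantile of $\hat\Phi_s$. Symmetrically, $v_s$ is a $(1-\alpha_st)$-quantile of $\hat\Phi_s$. Up to $\mathbb P_s$-null sets,
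$$
\{\hat g=0\}=\{\hat\eta<\ell_s\},\qquad\{\hat g=1\}=\{\hat\eta>v_s\}.
$$

**High-probability event.** Massart (1990, Corollary 1) states that the empirical distribution function $\hat F$ of $n$ i.i.d. real variables with continuous distribution function $F$ satisfies $\mathbb P(\sup|\hat F-F|>\varepsilon)\le2e^{-2n\varepsilon^2}$ for all $\varepsilon>0$. By a union bound, with probability at least $1-\delta$ we have $\sup|\hat\Phi_s-\Phi_s|\le\varepsilon_s$ for all $s$. We work on this event.

Since $\Phi_s$ is continuous, every $q$-quantile $z$ of $\hat\Phi_s$ satisfies $|\Phi_s(z)-q|\le\varepsilon_s$. Hence, for every minimizer,
$$
|\mathbb P_s(\hat g=0)-\alpha_s(1-t)|\le\varepsilon_s,\qquad|\mathbb P_s(\hat g=1)-\alpha_st|\le\varepsilon_s.\tag{6}
$$

**Control of the constraints.** Adding the two bounds in (6) gives $|\mathrm{NAb}_s(\hat g)-\alpha_s|\le2\varepsilon_s$. Next, $\pi=\mathrm{PT}_s(\hat g)$ satisfies $(1-\pi)\,\mathbb P_s(\hat g=1)=\pi\,\mathbb P_s(\hat g=0)$, so (6) yields
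$$
\alpha_s|\pi-t|\le(1-\pi)\varepsilon_s+\pi\varepsilon_s=\varepsilon_s.
$$
Averaging (6) with the weights $p_s$ gives $\bar\alpha|\mathrm{PT}(\hat g)-t|\le\bar\varepsilon$ in the same way. The fairness bound follows from the triangle inequality.

**Control of the excess risk.** Let $h^\circ$ and $\hat g^\circ$ be the gains and the rule attached to $(a^\circ,b^\circ)$. Both $\hat g$ and $\hat g^\circ$ satisfy (6). For each $z\in\{0,1\}$, the events $\{\hat g=z\}$ and $\{\hat g^\circ=z\}$ are nested within group $s$, up to null sets. They therefore differ by $\mathbb P_s$-probability at most $2\varepsilon_s$. Since $\hat g^\circ$ maximizes $h^\circ$ and $|h_z^\circ|\le1$,
$$
\mathbb E[h^\circ_{g^*}]-\mathbb E[h^\circ_{\hat g}]\le\mathbb E[h^\circ_{\hat g^\circ}]-\mathbb E[h^\circ_{\hat g}]\le4\bar\varepsilon.
$$

Let $\hat L$ be $L$ with $\hat\eta$ in place of $\eta$, still under the true law of $(X,S)$. Apply (4) to $\hat L$ and $h^\circ$. For the feasible rule $g^*$, the right side equals $\bar\alpha\langle w,a^\circ\rangle$. For $\hat g$ it is at most $\bar\alpha\langle w,a^\circ\rangle+\bar\varepsilon$ by (6), because $a_s^\circ$ and $1-b_s^\circ$ are non-negative with sum at most $1$. Subtracting gives $\hat L(\hat g)-\hat L(g^*)\le5\bar\varepsilon$.

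Finally, $|L(g)-\hat L(g)|\le\|\eta-\hat\eta\|_1$ for every $g$. We also have $|\mathbb P(\hat g\ne r)-\bar\alpha|\le2\bar\varepsilon$ and $\mathcal R(\hat g)\le1$. Therefore
$$
\bar\alpha\big(\mathcal R(\hat g)-\mathcal R(g^*)\big)\le L(\hat g)+2\bar\varepsilon-L(g^*)\le2\|\eta-\hat\eta\|_1+7\bar\varepsilon.\qquad\blacksquare
$$
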